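# The Price of Size-Independent Guarantees for Distributed Optimization Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear rates for distributed optimization can be certified from the condition ratio $\kappa$ and the spectral gap $1/\chi$ alone, but the resulting bound on the error of one of the $n$ agents carries a factor $\sqrt n$. We determine the cost of reducing this factor, over all linear gossip methods whose coefficients do not depend on $n$, with unrestricted memory and local computation. First, if no agent's error may exceed a size-independent multiple of the initial error, the optimal number of communication rounds per digit of accuracy is $\Theta(\kappa\chi)$. This is the square of the classical optimum $\Theta(\sqrt{\kappa\chi})$. Second, if transient growth $n^\alpha$ is allowed for some $0<\alpha<1/2$, the optimum is $\sqrt\kappa\,\chi^{\gamma(\alpha)+o(1)}$ up to a factor $\log\kappa$, where $\gamma(\alpha)=\pi/(2\pi-2\arcsin(1-2\alpha))$. In particular, as $\chi\to\infty$, every order-optimal linear method amplifies some agent's error by $n^{1/2-o(1)}$ in the worst case. So do EXTRA and NIDS when $\kappa$ and $\chi$ are comparable.

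## 1 Introduction

Let $n$ agents hold functions $f_i:\mathbb R^d\to\mathbb R$ that are $m$-strongly convex with $L$-Lipschitz gradients. Every agent seeks

$$x^\star:=\operatorname*{arg\,min}_{x} f(x),\qquad f:=\frac1n\sum_{i=1}^n f_i. \tag{1}$$

The agents communicate through a fixed *gossip matrix* $W=\{w_{ij}\}$, which is symmetric, nonnegative and doubly stochastic with positive diagonal. We assume $\|W-\frac1n11^\mathsf T\|\le\sigma<1$ and write $\kappa:=L/m$ and $\chi:=1/(1-\sigma)$. A typical algorithm is

$$z_i^k=x_i^k-\tfrac1L\big(\nabla f_i(x_i^k)-g_i^k\big),\qquad x_i^{k+1}=\sum_j w_{ij}z_j^k,\qquad g_i^{k+1}=g_i^k+\mu\,(x_i^{k+1}-z_i^k), \tag{2}$$

with $g_i^0=0$. For $\mu=L$ and with $W$ replaced by $(I+W)/2$, this is NIDS [10] up to initialization.

Sundararajan, Hu and Lessard [17] showed that rates for such algorithms can be certified by a semidefinite program that does not depend on $n$. Their conclusion is a bound $\|x_i^k-x^\star\|\le c\rho^k$ for each agent. It comes from a Lyapunov function of the whole network, so $c$ does depend on $n$. What is proved is

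$$\|x_i^k-x^\star\|\le C\sqrt n\,\rho^kR,\qquad R:=\max_j\Big(\|x_j^0-x^\star\|+\tfrac1m\|\nabla f_j(x^\star)\|\Big). \tag{3}$$

Later work concentrated on the *time constant* $\tau:=1/\log(1/\rho)$. NIDS and EXTRA [16] achieve $\tau=O(\kappa+\chi)$ [9, 10], and the optimum is $\Theta(\sqrt{\kappa\chi})$ communication rounds [7, 13]. Finer rate analyses appear in [18, 19]. All of these results control a Euclidean norm over the network. They leave open whether the small errors of many agents can concentrate on one agent and drive it far from the solution.

In vehicle platoons, transients that grow with $n$ are known as string instability [14], and size-independent bounds for general networks are studied in [2]. Transient growth of centralized accelerated methods is analyzed in [12]. Closest to our question, Colla and Hendrickx [3] computed the worst-agent error of EXTRA numerically over a fixed horizon and observed that it grows with $n$. We know of no earlier lower bound on this growth that holds for all linear algorithms of a given rate.

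**Main contributions.** Let $\tau_\alpha$ be the best time constant of a linear method that satisfies (3) and also keeps every agent's error below $Cn^\alpha R$ at all times. At $\alpha=1/2$ the extra requirement is vacuous. We prove

$$\frac{\kappa\chi}{32}\le\tau_0\le34\,\kappa\chi.$$

Thus a size-independent guarantee rules out acceleration in $\kappa$, acceleration in $\chi$, and even the additive rate $\kappa+\chi$. The upper bound is attained by (2) with $\mu=m/2$ and an averaged output. For fixed $0<\alpha<1/2$ and $\chi\to\infty$, we prove

$$\sqrt\kappa\,\chi^{\gamma(\alpha)-o(1)}\le\tau_\alpha\le\sqrt\kappa\,\log\kappa\;\chi^{\gamma(\alpha)+o(1)},\qquad \gamma(\alpha):=\frac{\pi}{2\pi-2\arcsin(1-2\alpha)}. \tag{4}$$

For example, limiting transients to $n^{1/4}$ raises the network factor from $\chi^{1/2}$ to $\chi^{3/5}$. The lower bounds hold already for scalar quadratics.

Section 2 defines the algorithm class and proves two lemmas behind both lower bounds. Sections 3 and 4 treat $\alpha=0$ and $\alpha>0$. Section 5 applies the results to known algorithms and states their limits.

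## 2 Preliminaries

**Notation.** Throughout, $\kappa\ge2$ and $1/2\le\sigma<1$. We write $J:=\frac1n11^\mathsf T$ and $H_0:=\operatorname{diag}(m,L)$. For a stacked vector $x$, the average over agents is $\bar x$, and $\tilde x:=(I-J)x$. The closed sector $|\arg z|\le\vartheta$ is denoted $S(\vartheta)$. An *instance* is any choice of $n$, $d$, $W$, the $f_i$ and the $x_i^0$ that meets the assumptions of Section 1.

**Linear methods.** Each agent stores a list of vectors, initially just $x_i^0$. A *linear method* extends the lists by three operations:

1. forming a linear combination of stored vectors;
2. applying $\nabla f_i$, the conjugate gradient map $\nabla f_i^*$, or a proximal map of $f_i$ to a stored vector;
3. a *communication round*, which multiplies any number of stacked vectors by $W$.

The schedule and the scalar coefficients are common to all agents. They may depend on $m$, $L$, $\sigma$ and time, but not otherwise on the instance. Any finite amount of local work is allowed between rounds. The output $x_i^k$ is a designated vector stored after $k$ rounds.

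A method has *rate* $\rho\in(0,1)$ if (3) holds. It has *peaking exponent* $\alpha\in[0,1/2]$ if

$$\|x_i^k-x^\star\|\le Cn^\alpha R. \tag{5}$$

In both cases, one constant $C$ must serve all instances and all $i,k$. It may depend arbitrarily on the method, and hence on $m$, $L$ and $\sigma$. We define $\tau_\alpha$ as the infimum of $\tau$ over methods with peaking exponent $\alpha$.

**Proposition 1.** *For each linear method and each $k$, there is a finite formal sum $\Phi_k(B,H)$ of products*

$$c_0(H)\,B\,c_1(H)\cdots B\,c_l(H),\qquad l\le k,$$

*with real affine functions $c_j$, that has the following property. If $d=1$, $x^0=0$ and $f_i(x)=\frac12h_ix^2-b_ix$ with $h_i\in\{m,L\}$, then $x^k=\Phi_k(W,H)b$, where $H=\operatorname{diag}(h_i)$. Moreover,*

$$BU=UB'\ \text{ and }\ HU=UH'\quad\Longrightarrow\quad\Phi_k(B,H)U=U\Phi_k(B',H'). \tag{6}$$

**Proof.** Each local oracle maps $x$ to $c(H)x+c'(H)b$ for some functions $c,c'$, and every function on $\{m,L\}$ is affine. The representation follows by induction on the operations. The implication (6) holds for each product. ∎

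The expression $\Phi_k(B,H)$ makes sense for complex $B$. Our key lemma shows that limited peaking on real symmetric networks forces stability at certain complex matrices. The networks consist of groups whose sizes grow geometrically, so that a wave moving toward the small groups is concentrated on few agents.

**Lemma 2.** *Suppose a linear method has peaking exponent $\alpha$. Let $A$ and $\beta$ be symmetric $2\times2$ matrices with nonnegative entries, and let $u\in[1,\infty)^2$ and $\lambda\in(0,1)$ satisfy*

$$\|A\|\le\sigma,\qquad\sum_sA_{rs}\cosh(\beta_{rs})\,u_s\le\lambda u_r\quad(r=1,2). \tag{7}$$

*Let $B$ be a complex symmetric matrix with entries*

$$B_{rs}=A_{rs}\cos\xi_{rs},\qquad|\operatorname{Im}\xi_{rs}|\le(1-2\alpha)\beta_{rs}. \tag{8}$$

*Then $\|\Phi_k(B,H_0)\|\le C(k+1)^5$ for all $k$, where $C$ depends only on the method, $\alpha$, $\lambda$ and an upper bound on $u$.*

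**Proof.** *Step 1: a lattice.* Label the coordinates of $\mathbb Z^3$ by the unordered pairs $11,12,22$, with unit vectors $e_{rs}$. A *site* is a pair $(r,j)\in\{1,2\}\times\mathbb Z^3$. Give it curvature $m$ if $r=1$ and $L$ if $r=2$, and let $H$ be the diagonal matrix of curvatures. Let $T$ have the entry $A_{rs}/2$ between $(r,j)$ and $(s,j\pm e_{rs})$, and zeros elsewhere.

On the plane waves $(r,j)\mapsto a_re^{\mathrm i\xi\cdot j}$, the matrices $T$ and $H$ act as $B$ and $H_0$ act on $a\in\mathbb C^2$. By (6),

$$\Phi_k(B,H_0)_{rs}=\sum_{|j|_\infty\le k}\Phi_k(T,H)_{(r,0),(s,j)}\,e^{\mathrm i\xi\cdot j}. \tag{9}$$

These entries involve only paths of at most $k$ steps from $(r,0)$, so we may restrict $T$ to the box $|j|_\infty\le k$. Each of the four blocks of $T$ is $A_{rs}$ times a contraction. Hence $\|T\|\le\|A\|\le\sigma$.

*Step 2: a network.* Fix an entry in (9), with row $\ell_0=(r_0,0)$ and column $\ell_1=(r_1,j_1)$. Define

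$$\nu(j):=\prod_{rs\in\{11,12,22\}}\cosh(\beta_{rs}j_{rs}),\qquad\varphi(r,j):=u_r\min\{\nu(j),\nu(j_1)\}\ge1.$$

By (7), both $(r,j)\mapsto u_r\nu(j)$ and $(r,j)\mapsto u_r\nu(j_1)$ are mapped by $T$ to at most $\lambda$ times themselves. Therefore $T\varphi\le\lambda\varphi$.

Place $n_\ell:=\lceil\varphi(\ell)^2/(1-\lambda)\rceil$ agents at site $\ell$, each with the curvature of that site. Let the columns of $U$ be the unit-norm indicator vectors of these groups, and put $\hat T:=UTU^\mathsf T$. This matrix is symmetric and nonnegative, and $\|\hat T\|\le\sigma$. Its row sums at site $\ell$ are

$$\sum_{\ell'}T_{\ell\ell'}\sqrt{n_{\ell'}/n_\ell}\le\lambda\sqrt{2-\lambda}<1.$$

So the deficit $\delta:=1-\hat T1$ is a positive vector. Take two copies of all agents, a device similar to Gremban's double cover [4], and set

$$W:=\begin{bmatrix}\hat T&0\\0&\hat T\end{bmatrix}+\frac12\begin{bmatrix}D&D\\D&D\end{bmatrix},\qquad D:=\frac{\delta\delta^\mathsf T}{1^\mathsf T\delta}.$$

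Then $W$ is symmetric and stochastic with positive entries. It is a positive semidefinite rank-one perturbation of a matrix of norm at most $\sigma$. By interlacing, all its eigenvalues but the largest lie in $[-\sigma,\sigma]$, so $\|W-J\|\le\sigma$. The number of agents satisfies $n\le C(k+1)^3\nu(j_1)^2$.

*Step 3: decay of the entries.* Set $b_i=1$ on the first copy of group $\ell_1$, $b_i=-1$ on its second copy, and $b_i=0$ elsewhere. Then $x^\star=0$ and $R=1/m$. Since $W\left[\begin{smallmatrix}U\\-U\end{smallmatrix}\right]=\left[\begin{smallmatrix}U\\-U\end{smallmatrix}\right]T$, Proposition 1 shows that the agents in the first copy of group $\ell_0$ output $\sqrt{n_{\ell_1}/n_{\ell_0}}\,\Phi_k(T,H)_{\ell_0\ell_1}$. Here $n_{\ell_0}\le C$ and $n_{\ell_1}\ge\nu(j_1)^2$. Thus (5) gives

$$|\Phi_k(T,H)_{\ell_0\ell_1}|\le C(k+1)^{3\alpha}\,\nu(j_1)^{2\alpha-1}.$$

By (8), $|e^{\mathrm i\xi\cdot j_1}|\le(8\nu(j_1))^{1-2\alpha}$. Each of the $(2k+1)^3$ terms of (9) is therefore at most $C(k+1)^{3/2}$. ∎

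**Remark 3.** *When $\|A\|<\sigma$, as in both applications below, the networks in this proof can be given degrees bounded independently of $n$. Identify the agents at each site with equal subintervals $I_i$ of $[0,1]$, and replace the entries of $\hat T$ by $T_{\ell\ell'}\sqrt{n_\ell n_{\ell'}}\,|I_i\cap I_{i'}|$. This preserves the row sums, the norm bound and $\hat TU=UT$.*

*Next, partition $[0,1]$ into intervals $I_i'$ of lengths $\delta_i/1^\mathsf T\delta$. Let $X$ be the step kernel of a bounded-degree expander with loops on as many vertices, within $\sigma-\|A\|$ of the constant kernel in operator norm. Replace $D_{ii'}$ by $(1^\mathsf T\delta)\int_{I_i'\times I_{i'}'}X$. This keeps the row sums of $D$ and changes it by at most $\sigma-\|A\|$ in norm. The degrees are bounded because $1/\delta_i$ and the size ratios of adjacent groups are bounded.*

The next lemma converts stability at complex matrices into a limit on the rate. It follows Bernstein's principle that fast polynomial approximation forces analytic continuation. Polynomial approximation was used for oblivious optimization lower bounds in [1]. For $\omega\in\mathbb C$, define

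$$v(\omega):=\begin{bmatrix}\cos\omega\\\sin\omega\end{bmatrix},\qquad B(\omega):=\sigma I_2+(1-\sigma)v(\omega)v(\omega)^\mathsf T,\qquad y_0:=\operatorname{artanh}\frac1{\sqrt\kappa}.$$

**Lemma 4.** *Suppose a linear method has rate $\rho$. Suppose also that for some $Y>y_0$ and $M\ge1$, we have $\|\Phi_k(B(\omega),H_0)\|\le C(k+1)^5M^k$ for all $k$ whenever $|\operatorname{Im}\omega|=Y$. Then*

$$\log\frac1\rho\le\frac{y_0}{Y-y_0}\log M.$$

**Proof.** Put $\theta=\sin^2\omega$. Expanding the products shows that $v^\mathsf T\Phi_k(B(\omega),H_0)v$ is a polynomial $F_k(\theta)$ of degree at most $k+1$.

Take $W=\sigma I+(1-\sigma)J$ and $b=1$. Give a fraction $\theta$ of the agents curvature $L$ and the rest curvature $m$. Then $x^\star=1/(m+(L-m)\theta)$, and $R$ is bounded uniformly in $\theta$. Applying (6) to the normalized indicators of the two groups gives $\bar x^k=F_k(\theta)$. By (3),

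$$\Big|F_k(\theta)-\frac1{m+(L-m)\theta}\Big|\le C\sqrt n\,\rho^k\qquad\text{for }\theta\in\{0,\tfrac1n,\dots,1\}. \tag{10}$$

Choose $n=2(k+2)^2$. By Markov's inequality, the maximum modulus on $[0,1]$ of a polynomial of degree at most $k+2$ is at most twice its maximum on this grid. Hence $|F_{k+1}-F_k|\le C(k+1)\rho^k$ on $[0,1]$. The three-lines theorem now gives

$$|(F_{k+1}-F_k)(\sin^2\omega)|\le C(k+1)^5\big(\rho^{1-y/Y}M^{y/Y}\big)^k\qquad\text{for }|\operatorname{Im}\omega|\le y\le Y.$$

If the conclusion fails, the base on the right is less than one for some $y>y_0$. Then $F_k(\sin^2\omega)$ converges to a holomorphic function $F$ on the strip $|\operatorname{Im}\omega|<y$. By (10) and the identity theorem, $F(\omega)(m\cos^2\omega+L\sin^2\omega)=1$ throughout the strip. The second factor vanishes at $\omega=\mathrm iy_0$, a contradiction. ∎

## 3 Size-independent transients

We begin with the lower bound, and then show that a retuning of (2) attains it.

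**Theorem 5 (lower bound).** *Suppose a linear method has rate $\rho$ and peaking exponent $\alpha<1/2$. For every $\beta>0$ with $\cosh\beta\ge1/\sigma$,*

$$\frac1\rho\le\Big(1+\frac{8\kappa}{(\kappa-1)^2\chi}\Big)\frac{\cosh\beta}{\sinh((1-2\alpha)\beta)}. \tag{11}$$

*In particular, a method that has peaking exponent $\alpha$ for every $\alpha\in(0,1/2)$ satisfies $\tau\ge\kappa\chi/32$. Hence $\tau_0\ge\kappa\chi/32$.*

**Proof.** Let $|\operatorname{Im}\omega|=Y:=2y_0$. The entries of $|v|:=(|\cos\omega|,|\sin\omega|)^\mathsf T$ lie in $[\sinh Y,\cosh Y]$, and their squares sum to $\cosh2Y$. The matrix $N:=\sigma I_2+(1-\sigma)|v||v|^\mathsf T$ dominates $B(\omega)$ entrywise in modulus. It has the eigenvector $u:=|v|/\sinh Y$ with eigenvalue

$$M_0:=\|N\|=\sigma+(1-\sigma)\cosh4y_0=1+\frac{8\kappa}{(\kappa-1)^2\chi}.$$

Fix $\lambda\in(0,1)$. Then (7) holds with $A:=\lambda N/(M_0\cosh\beta)$ and all $\beta_{rs}:=\beta$.

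The cosine maps the strip $|\operatorname{Im}\xi|\le t$ onto a filled ellipse containing the disc of radius $\sinh t$ about zero. So $\zeta B(\omega)$ has the form (8) whenever

$$|\zeta|\le\frac1M:=\frac{\lambda\sinh((1-2\alpha)\beta)}{M_0\cosh\beta}.$$

By Lemma 2, $\|\Phi_k(\zeta B(\omega),H_0)\|\le C(k+1)^5$ on this disc, uniformly in $\omega$. The matrix is a polynomial in $\zeta$ of degree at most $k$, so its norm at $\zeta=1$ is at most $C(k+1)^5M^k$. Lemma 4 gives $1/\rho\le M$, and $\lambda\to1$ gives (11).

For the second claim, let $\alpha\to0$ and then $\beta\to\infty$, and use $8\kappa/(\kappa-1)^2\le32/\kappa$. ∎

The matching upper bound rests on a dissipation inequality that holds at each agent separately. Its storage function involves a convex conjugate, an idea from dual coordinate ascent [15] that was brought to primal decentralized methods in [5].

**Theorem 6 (damped NIDS).** *Run (2) with $\mu=m/2$. For all $i$ and $K$,*

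$$\sum_{k=0}^K\|x_i^k-x^\star\|^2\le5(K+1)R^2,\qquad\frac1n\sum_{j=1}^n\|x_j^K-x^\star\|^2\le5\Big(1+\frac1{4\kappa\chi}\Big)^{-\lfloor K/2\rfloor}R^2. \tag{12}$$

*Let $\hat x_i^K$ be the average of $x_i^k$ over $\lceil K/2\rceil\le k\le K$. Then $\|\hat x_i^K-x^\star\|\le\sqrt{10}\,R$, and the method with this output has $\tau\le34\kappa\chi$.*

**Proof.** Define

$$\psi_i(e):=f_i(x^\star+e)-f_i(x^\star)-\langle\nabla f_i(x^\star),e\rangle-\tfrac\mu2\|e\|^2.$$

This function is $\mu$-strongly convex and $(L-\mu)$-smooth, with minimum zero at the origin. Its conjugate $\psi_i^*$ is $1/(L-\mu)$-strongly convex and satisfies $\|p\|^2/(2L)\le\psi_i^*(p)\le\|p\|^2/(2\mu)$. Put $\theta:=\mu/L$ and

$$e_i:=x_i-x^\star,\qquad p_i:=g_i-\nabla f_i(x^\star)-\mu e_i,\qquad u_i:=\nabla\psi_i(e_i).$$

In these variables, (2) gives

$$z_i^k-x^\star=e_i^k-\tfrac1L(u_i^k-p_i^k),\qquad p_i^{k+1}=(1-\theta)p_i^k+\theta u_i^k.$$

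Let $\Delta_i:=\psi_i^*(p_i)+\psi_i(e_i)-\langle e_i,p_i\rangle\ge0$. Use the strong convexity of $\psi_i^*$, the identity $\psi_i^*(u_i)=\langle e_i,u_i\rangle-\psi_i(e_i)$, and $(1-\theta)/(L-\mu)=1/L$. We obtain

$$\begin{aligned}
\psi_i^*(p_i^{k+1})&\le\psi_i^*(p_i^k)-\theta\Delta_i^k+\theta\langle e_i^k,u_i^k-p_i^k\rangle-\tfrac\theta{2L}\|u_i^k-p_i^k\|^2,\\
\tfrac\mu2\|z_i^k-x^\star\|^2&=\tfrac\mu2\|e_i^k\|^2-\theta\langle e_i^k,u_i^k-p_i^k\rangle+\tfrac\theta{2L}\|u_i^k-p_i^k\|^2.
\end{aligned}$$

Their sum is the local dissipation inequality

$$\tfrac\mu2\|z_i^k-x^\star\|^2+\psi_i^*(p_i^{k+1})\le\tfrac\mu2\|e_i^k\|^2+\psi_i^*(p_i^k)-\theta\Delta_i^k. \tag{13}$$

*Individual errors.* Since $\|p_i^0\|\le mR$, we have $\psi_i^*(p_i^0)\le2\mu R^2$. Let $a_i^K:=\sum_{k\le K}\|e_i^k\|^2$. Summing (13) over time gives $\sum_{k\le K}\|z_j^k-x^\star\|^2\le a_j^K+4R^2$. By Jensen's inequality,

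$$a_i^{K+1}\le R^2+\sum_jw_{ij}\,(a_j^K+4R^2).$$

The first bound in (12) follows by induction.

*Rate.* Let $V:=\frac\mu2\|e\|^2+\sum_i\psi_i^*(p_i)$ and $\Delta:=\sum_i\Delta_i$. The gossip step lowers the squared error by at least $(\sigma^{-2}-1)\|\tilde e^{k+1}\|^2\ge2\|\tilde e^{k+1}\|^2/\chi$. Summing (13) over agents therefore gives

$$V^{k+1}\le V^k-\theta\Delta^k-\frac{\theta L}\chi\|\tilde e^{k+1}\|^2. \tag{14}$$

The iteration preserves $\sum_ig_i=0$, so $Jp=-\mu Je$. It follows that

$$\langle e,p\rangle\le\langle\tilde e,p\rangle\le L\|\tilde e\|^2+\tfrac12\sum_i\psi_i^*(p_i).$$

Together with $\psi_i(e_i)\ge\frac\mu2\|e_i\|^2$, this shows $\Delta+L\|\tilde e\|^2\ge V/2$. Applying (14) twice,

$$V^{k+2}\le V^k-\frac\theta\chi\big(\Delta^{k+1}+L\|\tilde e^{k+1}\|^2\big)\le V^k-\frac{V^{k+1}}{4\kappa\chi}\le V^k-\frac{V^{k+2}}{4\kappa\chi}.$$

Since $V^0\le\frac52\mu nR^2$, the second bound in (12) follows.

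Finally, $\hat x_i^K$ averages at least $(K+1)/2$ iterates, each with index at least $K/2$. The first bound in (12) gives $\|\hat x_i^K-x^\star\|^2\le10R^2$. The second gives (3) with $\rho=(1+1/(4\kappa\chi))^{-1/8}$, so $\tau\le8(4\kappa\chi+1)\le34\kappa\chi$. ∎

**Unaveraged iterates.** Taking the better of the two bounds in (12) at each time shows that $\|x_i^k-x^\star\|=O(\sqrt{\kappa\chi\log2n})\,R$. So even without averaging, (2) with $\mu=m/2$ has every positive peaking exponent. By Theorem 5, it is order-optimal among linear methods with that property.

## 4 Polynomial transients

Fix $0<\alpha<1/2$ and let $\vartheta_\alpha:=\arcsin(1-2\alpha)$. This is the angle of the sector that contains the numerical range of a symmetric Markov generator on $\ell^{1/\alpha}$ [11], and it is known to be sharp for such semigroups [20]. It enters (4) through classical estimates for polynomials near a corner.

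For $0<\vartheta<\pi/2$ and $r>0$, let $K(\vartheta,r)$ be the closure of $\{z:|\arg(z/(r-z))|\le\vartheta\}$. This is a convex lens with vertices $0$ and $r$, contained in $S(\vartheta)\cap\{|z|\le r\}$.

**Proposition 7.** *Let $K=K(\vartheta,r)$ and $t>0$, and define*

$$\gamma:=\frac\pi{2\pi-2\vartheta},\qquad G(t):=2\operatorname{artanh}\Big[\Big(\frac t{t+r}\Big)^\gamma\Big].$$

1. *Every polynomial $q$ of degree at most $k$ satisfies $|q(-t)|\le e^{kG(t)}\max_K|q|$.*
2. *For each $k\ge1$, some real polynomial $q$ of degree $k$ has $q(-t)=1$ and $\max_K|q|\le2/(e^{kG(t)}-1)$.*

**Proof.** With $w=(z/(z-r))^\gamma$, the function $\Psi=(w+1)/(w-1)$ maps the exterior of $K$ conformally onto the exterior of the unit disc. It fixes $\infty$, and $|\Psi(-t)|=e^{G(t)}$. The first claim is the maximum principle for $q/\Psi^k$.

For the second, let $P_k$ be the polynomial part of $\Psi^k$ at infinity. Kővari and Pommerenke [8] proved that $|P_k-\Psi^k|\le1$ outside any convex $K$. Take $q=P_k/P_k(-t)$. ∎

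**Theorem 8 (lower bound).** *For every $\gamma\in(1/2,\gamma(\alpha))$, there are $c,\chi_0>0$, depending only on $\alpha$ and $\gamma$, such that $\tau_\alpha\ge c\sqrt\kappa\,\chi^\gamma$ whenever $\chi\ge\chi_0$.*

**Proof.** Write $\gamma=\pi/(2\pi-2\vartheta)$ with $0<\vartheta<\vartheta_\alpha$. We first claim that there is $r_0>0$ such that every $z\in S(\vartheta)$ with $|z|\le r_0$ has a representation

$$1-z=\frac{\cos\xi}{\cosh\beta},\qquad|\operatorname{Im}\xi|\le(1-2\alpha)\beta. \tag{15}$$

To see this, write $z=\beta^2e^{\mathrm i\phi}\cos\phi=\frac12\beta^2(1+e^{2\mathrm i\phi})$ with $\beta\ge0$ and $|\phi|\le\vartheta$. Then

$$(1-z)\cosh\beta=1-\tfrac12\beta^2e^{2\mathrm i\phi}+O(\beta^4).$$

This equals $\cos\xi$ for some $\xi=\beta e^{\mathrm i\phi}(1+O(\beta^2))$, uniformly in $\phi$. The claim follows because $\sin\vartheta<1-2\alpha$.

Now let $|\operatorname{Im}\omega|=2$. The entries of $B(\omega)-\sigma I_2$ have modulus at most $15/\chi$. The off-diagonal entry thus has the form (8) with

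$$\beta_{12}:=1,\qquad A_{12}:=\frac{15}{\chi\sinh(1-2\alpha)}.$$

Put $\sigma_1:=\sigma-A_{12}\cosh1$. Then $|\sigma_1-B(\omega)_{ss}|\le C_1/\chi$ for $s=1,2$, with $C_1$ depending only on $\alpha$. Put $t:=C_1/(\chi\sin\vartheta)$, and choose $\chi_0$ so that $\sigma_1\ge1/2$ and $t\le r_0/8$.

For $\zeta\in K(\vartheta,r_0/4)$, the diagonal entries of $B(\omega)-(t+\zeta)I_2$ are $\sigma_1(1-z_s)$, where

$$z_s:=\frac{\zeta+t+\sigma_1-B(\omega)_{ss}}{\sigma_1}.$$

The disc of radius $C_1/\chi$ about $t$ lies in the convex cone $S(\vartheta)$. Hence $z_s\in S(\vartheta)$, and also $|z_s|\le2(r_0/4+2t)\le r_0$. By (15), these entries have the form (8) with $A_{ss}=\sigma_1/\cosh\beta_{ss}$.

Both rows of the matrix $(A_{rs}\cosh\beta_{rs})$ sum to $\sigma$. So (7) holds with $u=(1,1)$ and $\lambda=\sigma$, and Lemma 2 gives

$$\|\Phi_k(B(\omega)-(t+\zeta)I_2,H_0)\|\le C(k+1)^5$$

uniformly in $\zeta$ and $\omega$. Apply the first part of Proposition 7 to each entry, as a polynomial in $\zeta$. This verifies the hypothesis of Lemma 4 with $Y=2$ and $M=e^{G(t)}$. Since $y_0\le\min\{1,2/\sqrt\kappa\}$ and $G(t)=O(\chi^{-\gamma})$, we conclude that $1/\tau=O(\kappa^{-1/2}\chi^{-\gamma})$. ∎

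For the upper bound, we replace Chebyshev acceleration by a polynomial filter that contracts in a stronger norm. Let $p:=1/\alpha$ and $\|x\|_p:=(\frac1n\sum_i\|x_i\|^p)^{1/p}$, so that $\max_i\|x_i\|\le n^\alpha\|x\|_p$.

**Lemma 9.** *Let $\gamma\in(\gamma(\alpha),1)$ and $\delta\in(0,1)$. There is a real polynomial $q$ with $q(1)=1$ and degree at most $C\chi^\gamma\log(\chi/\delta)$ such that*

$$\|(q(W)-J)x\|_p\le\delta\|x\|_p$$

*for all $n$, $d$, $x$ and all gossip matrices with $\|W-J\|\le\sigma$. The constant $C$ depends only on $\alpha$ and $\gamma$.*

**Proof.** It suffices to treat $d=1$. The general case follows by projecting onto a standard Gaussian direction and taking expectations of $p$th powers. Let $\mathcal L$ be the restriction of $I-W$ to complex vectors of mean zero. We use two resolvent bounds.

First, Liskevich and Perelmuter [11] proved that for a symmetric Markov generator such as $I-W$, the pairing of $(I-W)x$ with $x|x|^{p-2}$ lies in $S(\arcsin(1-2/p))=S(\vartheta_\alpha)$. By Hölder's inequality,

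$$\|(z-\mathcal L)^{-1}\|_p\le1/\operatorname{dist}(z,S(\vartheta_\alpha))\qquad\text{for }z\notin S(\vartheta_\alpha).$$

Second, put $\epsilon:=2\alpha/\chi$. Riesz–Thorin interpolation between $\|W^k-J\|_2\le\sigma^k$ and $\|W^k-J\|_\infty\le2$ gives $\|W^k-J\|_p\le2\sigma^{2\alpha k}\le2(1-\epsilon)^k$. By the Neumann series,

$$\|(z-\mathcal L)^{-1}\|_p\le\frac2{|1-z|-(1-\epsilon)}\qquad\text{for }|1-z|>1-\epsilon.$$

Write $\gamma=\pi/(2\pi-2\vartheta)$, and fix $\vartheta_\alpha<\vartheta_1<\vartheta_2<\vartheta$. Consider the trapezoid

$$\Omega:=\{z\in S(\vartheta_1):\epsilon/2\le\operatorname{Re}z\le3\}.$$

The two bounds show that the spectrum of $\mathcal L$ is interior to $\Omega$, and that the resolvent is $O(\chi)$ on its boundary.

For a small constant $c>0$, the set $\Omega-c\epsilon$ is a uniformly bounded subset of $S(\vartheta_2)$. It therefore lies in $K(\vartheta,r)$ for a large constant $r$. Let $q_0$ be the polynomial in the second part of Proposition 7 with $t=c\epsilon$, and set $q(w):=q_0(1-w-c\epsilon)$. Then $q(1)=1$. Cauchy's formula on $\partial\Omega$ and $\|I-J\|_p\le2$ give

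$$\|q(W)-J\|_p\le\frac{C\chi}{e^{kG(c\epsilon)}-1}.$$

Since $G(c\epsilon)\ge c'\chi^{-\gamma}$ for some $c'>0$, the stated degree suffices. ∎

**Theorem 10 (upper bound).** *For every $\gamma>\gamma(\alpha)$, some linear method satisfies*

$$\|x_i^k-x^\star\|\le C\sqrt\kappa\,n^\alpha\rho^kR\qquad\text{with}\qquad\tau\le C\sqrt\kappa\,\chi^\gamma\log\kappa,$$

*where $C$ depends only on $\alpha$ and $\gamma$.*

**Proof.** Apply Lemma 9 with $\delta=1/(96\kappa)$ and an exponent strictly between $\gamma(\alpha)$ and $\min\{\gamma,1\}$. Then $Q:=q(W)$ costs $O(\chi^\gamma\log\kappa)$ rounds. We use $Q$ in accelerated gradient tracking with multiple consensus steps, following the scheme of [21]:

$$\begin{aligned}
x^{t+1}&=Q(y^t-s^t/L),\\
y^{t+1}&=Q\Big(x^{t+1}+\tfrac{\sqrt\kappa-1}{\sqrt\kappa+1}(x^{t+1}-x^t)\Big),\\
s^{t+1}&=Q\big(s^t+\nabla(y^{t+1})-\nabla(y^t)\big).
\end{aligned}$$

Here $\nabla(y)$ stacks the vectors $\nabla f_i(y_i)$, and we initialize $y^0=x^0$ and $s^0=\nabla(y^0)$. The output at each round is the latest $x^t$. Define

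$$\begin{aligned}
D&:=\|\tilde x\|_p+\|\tilde y\|_p+\|\tilde s\|_p/L,\\
E&:=\Big(\tfrac2m\big(f(\bar x)-f(x^\star)\big)+\|\bar x+(\sqrt\kappa+1)(\bar y-\bar x)-x^\star\|^2\Big)^{1/2}.
\end{aligned}$$

Both $\|\bar x-x^\star\|$ and $\|\bar y-x^\star\|$ are at most $E$. An exact Nesterov step for $f$ from any pair $(\bar x,\bar y)$ multiplies $E^2$ by at most $1-1/\sqrt\kappa$ [6].

Because $Q$ preserves averages, $\bar s^t$ is the average of the $\nabla f_i(y_i^t)$. Thus $\|\bar s^t-\nabla f(\bar y^t)\|\le LD^t$. Consequently $\bar x^{t+1}$ and $\bar y^{t+1}$ differ from the exact Nesterov step by at most $D^t$ and $2D^t$. The function $\sqrt{2(f-f(x^\star))/m}$ is $\sqrt\kappa$-Lipschitz, so

$$E^{t+1}\le\Big(1-\frac1{2\sqrt\kappa}\Big)E^t+6\sqrt\kappa\,D^t.$$

Lemma 9 gives $\|\tilde x^{t+1}\|_p\le\delta D^t$ and $\|\tilde y^{t+1}\|_p\le3\delta D^t$. It also gives $\|\tilde s^{t+1}\|_p/L\le\delta(D^t+\|y^{t+1}-y^t\|_p)$, where $\|y^{t+1}-y^t\|_p\le6D^t+2E^t$. Hence

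$$D^{t+1}\le\delta\,(11D^t+2E^t).$$

It follows that $Z:=E+12\sqrt\kappa\,D$ satisfies $Z^{t+1}\le(1-1/(4\sqrt\kappa))Z^t$. Finally, $Z^0=O(\sqrt\kappa)R$ and $\|x_i^t-x^\star\|\le n^\alpha Z^t$, and each iteration applies $Q$ three times. ∎

Theorems 8 and 10 together prove (4).

## 5 Consequences for known algorithms

The lower bounds use no information about a linear method except its rate. Published rate guarantees therefore imply transient growth.

**Corollary 11.** *For all $\epsilon\in(0,1/2)$ and $C_0>0$, there is $\chi_0$ such that the following holds for $\chi\ge\chi_0$. Every linear method with $\tau\le C_0\sqrt{\kappa\chi}$ has scalar quadratic instances, with $n$ arbitrarily large, on which*

$$\max_{i,k}|x_i^k-x^\star|\ge n^{1/2-\epsilon}R>0.$$

**Proof.** Take $\alpha=1/2-\epsilon$, so that $\gamma(\alpha)>1/2$. For large $\chi$, Theorem 8 shows that (5) fails for every $C$, and its proof uses only scalar quadratics. By (3), the instances on which it fails must have unbounded $n$. ∎

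The corollary applies to the optimal methods of [7, 13], tuned from the bounds $1\pm\sigma$ on the nonzero eigenvalues of $I-W$. It also applies to EXTRA and NIDS, with the tunings of [9, 10], when $\kappa$ and $\chi$ are within a constant factor of each other. For these algorithms, the factor $\sqrt n$ in (3) is essentially sharp. More generally, whenever both $\kappa$ and $\chi$ exceed an absolute constant, their rate $O(\kappa+\chi)$ and Theorem 5 force transients that grow as a positive power of $n$. Table 1 summarizes the trade-off.

| Allowed transient | Optimal time constant | Source |
|---|---|---|
| $O(1)$ or $n^{o(1)}$ | $\Theta(\kappa\chi)$ | Theorems 5 and 6 |
| $n^\alpha$, $0<\alpha<1/2$ | $\sqrt\kappa\,\chi^{\gamma(\alpha)+o(1)}$, up to $\log\kappa$ | Theorems 8 and 10 |
| $\sqrt n$ | $\Theta(\sqrt{\kappa\chi})$ | [7, 13] |

Table 1: Communication rounds needed to reduce the error by a constant factor, according to the transient growth allowed at a single agent.

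**Scope of the lower bounds.** Suppose the linear combinations in Section 2 are replaced by maps that vanish and are differentiable at the origin, such as projection onto a fixed ball around it. The bounds (3) and (5) are homogeneous in $b$, so they pass to the linearization at $b=0$. The lower bounds therefore apply to these methods too.

They do not cover nonsmooth rules that adapt to the observed scale of the data. Nor do they cover methods that know $n$, which can withhold their output for $O(\tau\log n)$ rounds. We have not determined whether the factors $\log\kappa$ and $\chi^{o(1)}$ in (4) are needed, or exactly how the dependence on $\kappa$ passes from $\sqrt\kappa$ to $\kappa$ as $\alpha\to0$.
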